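# Near-Minimal Piecewise Linear Certificates for Separable Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems with economies of scale are often solved through a sequence of piecewise linear relaxations, each a mixed-integer linear program (MILP). Existing guarantees do not distinguish an instance that needs a few well-placed breakpoints from one that needs exponentially many. We compare these methods with the smallest relaxation that proves $\varepsilon$-optimality on the given instance. Let this relaxation have $K$ pieces, and let $\rho$ be the number of bits needed to locate a breakpoint, which is logarithmic in the dimension and in $1/\varepsilon$ for Lipschitz costs. We prove that the standard algorithm, which adds breakpoints at the current solution, stops within $51K\rho$ iterations for arbitrary concave costs and an arbitrary feasible set. We then give a reweighting algorithm that also makes $O(K\rho)$ solves and, for quadratic costs, never builds a relaxation with more than $40K$ pieces. For general concave costs, its relaxations are within a factor $O(\rho)$ of the smallest. The method extends to piecewise McCormick relaxations of quadratically constrained programs. For algorithms that access an instance only by solving relaxations, we show that the factor $O(\rho)$ is optimal up to $\log\rho$ and that $\Omega(K)$ solves are needed to find a near-minimal relaxation.

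## 1 Introduction

Concave costs appear in capacity planning, facility location, and network design. A common approach replaces each cost by a piecewise linear interpolant, solves the resulting MILP, and adds the coordinates of its solution as breakpoints. Brun and Sun (2024) call this method adaptive piecewise linear approximation (aPWL) and use it to plan battery recycling facilities. In their experiments it needs at most eight iterations and outperforms spatial branch and bound. They prove finite termination, with a bound given by the number of extreme points of the feasible region.

The appeal of an adaptive method is that it should place breakpoints only where a proof of optimality needs them. Finite termination says nothing about this. If a small relaxation proves optimality, does aPWL stop quickly? Can we find a relaxation of nearly minimum size without ever solving a large one? In this paper, we answer both questions affirmatively. With $n$ concave variables and $K$ and $\rho$ as above, our contributions are as follows.

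1. **Analysis of the existing algorithm:**
   - aPWL stops within $51K\rho$ iterations (Theorem 1). The constant does not depend on the dimension, the costs, or the feasible set.
   - For rational instances with the costs of Brun and Sun, aPWL terminates exactly in polynomially many iterations if and only if a relaxation of polynomial size is tight (Corollary 1).
2. **Algorithmic design:**
   - We introduce an algorithm that rebuilds its breakpoints from a set of weights. For quadratic costs, it finds a certifying relaxation within a factor 40 of the smallest, and every relaxation it solves obeys the same bound (Theorem 2).
   - The number of solves is at most $O(\rho)$ times the size of the best spatial branch and bound tree with secant bounds (Corollary 2).
   - We extend the method to bilinear terms and nonconvex constraints (Theorem 3).
3. **Lower bounds:**
   - Our bound for aPWL is tight up to $\log\rho$, and aPWL can use $\Omega(K^2)$ pieces (Proposition 2).
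   - In an oracle model, the constant factor for quadratic costs cannot be extended to square-root costs (Theorem 4).

Section 2 reviews earlier work, and Section 3 defines the benchmark. Section 4 presents the algorithms and their guarantees. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Literature Review

### 2.1 Piecewise Linear Relaxations

Falk and Soland (1969) and Shectman and Sahinidis (1998) solve separable concave programs by branching on boxes. Methods that instead refine a single mixed-integer relaxation include those of D'Ambrosio et al. (2009), You and Grossmann (2011), Nagarajan et al. (2019), and Contardo and Ngueveu (2025). Iteration bounds for related schemes count the refinements that fit into the whole domain (Grübel et al. 2023, Pirani 2026). Magnanti and Stratila (2004) and Duguet et al. (2026) study how many pieces are needed to approximate a function everywhere. A proof of optimality may need far fewer.

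The closest problem to ours is the *strong partitioning* problem of Kannan et al. (2022), which places a given number of breakpoints so as to maximize the bound. They solve it to local optimality and imitate the result by machine learning. To our knowledge, no earlier algorithm for these relaxations is proved to come within a constant or logarithmic factor of the smallest certifying partition.

### 2.2 Instance-Dependent Guarantees

Hansen et al. (1991) compare Piyavskii's algorithm with the best certificate in univariate Lipschitz optimization. Bachoc et al. (2021) treat higher dimensions, with constants exponential in the dimension. Daskalakis et al. (2016) compare the chord algorithm with the best approximation of a convex curve. We adopt the same kind of benchmark. The difficulty here is that errors add across many coordinates, which are coupled by an arbitrary feasible set.

Our second algorithm uses the iterative reweighting of Clarkson (1995) and Brönnimann and Goodrich (1995), and Lemma A.4 is a fractional form of their argument. Applied directly, that method doubles the weight of one interval in every coordinate and loses a factor $n$. We avoid the loss by showing that a constant share of the *error* lies in intervals that contain an optimal breakpoint. For constraints, we replace error shares by sensitivities in the sense of Langberg and Schulman (2010).

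## 3 Piecewise Linear Certificates

### 3.1 Problem and Relaxations

Write $[n]=\{1,\dots,n\}$. We consider
$$F^*=\min_{y\in Y}F(y),\qquad F(y)=g(y)+\sum_{i=1}^n f_i(y_i), \tag{SCP}$$
where each $f_i:[0,1]\to\mathbb R$ is concave. The set $Y\subseteq[0,1]^n$ and the function $g$ are arbitrary, provided the minima in (SCP) and (SP) below are attained. Thus $Y$ may impose integrality, and $g$ may be the value function of a stochastic program.

A *grid* $B=(B_1,\dots,B_n)$ consists of finite sets with $\{0,1\}\subseteq B_i\subset[0,1]$. Its *cells*, or pieces, are the closed intervals between consecutive breakpoints. Its size is $|B|=\sum_i(|B_i|-1)$. Let $f_i^B$ be the piecewise linear interpolant of $f_i$ on $B_i$, and define the errors
$$e_i^B=f_i-f_i^B\ge0,\qquad e^B(y)=\sum_i e_i^B(y_i).$$
The relaxation on $B$ is
$$L(B)=\min_{y\in Y}\ \{F(y)-e^B(y)\}\le F^*. \tag{SP}$$
For a mixed-integer linear model, (SP) is a MILP with $O(|B|)$ additional variables.

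We call $B$ an *$\varepsilon$-certificate* if $L(B)\ge F^*-\varepsilon$. Our benchmark is
$$K=K(\varepsilon)=\min\{|B|:B\text{ is an }\varepsilon\text{-certificate}\},\qquad k=K-n.$$
Here $k$ counts the interior breakpoints of a smallest certificate. They may be placed anywhere, with full knowledge of the instance. Neither algorithm is given $K$.

Two classes of costs receive special attention. *Quadratic costs* are concave quadratics. Every nonconvex quadratic objective has this form with a convex $g$. *Scale costs*, used by Brun and Sun, are
$$f_i(s)=w\,\mathbb I[s>0]+\sum_jq_js^{r_j},\qquad w,q_j\ge0,\quad r_j\in(0,1].$$

### 3.2 Properties

Fix $\varepsilon>0$ and set $\delta=\varepsilon/(16n)$. Assumption 1 defines the precision $\rho$ and is in force for Theorems 1 and 2. It implies that $K$ is finite.

**Assumption 1.** *The integer $\rho$ satisfies $2^\rho\ge\max\{2,n\}$. For every grid $B$, every $y\in Y$, and every $i$, if $y_i$ is within $2^{-\rho}$ of $B_i$, then $e_i^B(y_i)\le\delta$.*

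Proposition 1 shows that a logarithmic $\rho$ suffices. Its second case permits fixed charges.

**Proposition 1.** *Let $2^\rho\ge\max\{2,n\}$. Assumption 1 holds in either of the following cases.*

*(a) For some $r\in(0,1]$, all $f_i$ satisfy $|f_i(s)-f_i(s')|\le\Lambda|s-s'|^r$, and $2^\rho\ge(32n\Lambda/\varepsilon)^{1/r}$.*

*(b) Each $f_i$ varies by at most $\Lambda$, all coordinates of points of $Y$ lie in $\{0,1\}\cup[\eta,1-\eta]$, and $2^\rho\ge\max\{2,64n\Lambda/\varepsilon\}/\eta$.*

The next lemma relates a solved relaxation to an unknown certificate.

**Lemma 1.** *Let $y$ solve (SP) on $B$, let $h=F^*-L(B)$, and let $B^*$ be an $\varepsilon$-certificate. Then*
$$e^B(y)\ge h,\qquad e^{B^*}(y)\le e^B(y)-h+\varepsilon. \tag{1}$$
*If $e^B(y)\le\varepsilon$, then $y$ is $\varepsilon$-optimal and $B$ is an $\varepsilon$-certificate. Otherwise, $e^{B^*}(y)<2e^B(y)$.*

## 4 Algorithmic Approaches

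### 4.1 Adaptive Piecewise Linear Approximation

Algorithm 1 is aPWL with a tolerance. With $\varepsilon=0$, it is the algorithm of Brun and Sun. Ties in (SP) may be broken arbitrarily.

> **Algorithm 1 (aPWL).**
> 1. Set $B_i=\{0,1\}$ for all $i$.
> 2. Solve (SP) on $B$ to obtain $y$. If $e^B(y)\le\varepsilon$, stop.
> 3. Add $y_i$ to $B_i$ for every $i$ with $e_i^B(y_i)>0$. Go to 2.

A new breakpoint can fall very close to an old one, so the cells need not shrink at any fixed rate. Theorem 1 shows that the optimality of the iterates nevertheless forces progress.

**Theorem 1.** *Algorithm 1 stops within $51K\rho$ iterations. Moreover, $L(B)\ge F^*-2\varepsilon$ in every iteration after the first $46k\rho$.*

The second statement depends on $n$ only through $\rho$. If a few breakpoints suffice among thousands of variables, the bound converges in logarithmically many iterations.

Now consider a bounded mixed-integer polyhedron with linear operational costs. Following Brun and Sun, suppose that the solver returns an extreme point of the polytope obtained by fixing the integer variables. We may then take $Y$ to be the projection of these extreme points. By concavity, this changes neither $F^*$ nor any $L(B)$.

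**Corollary 1.** *In this setting, suppose the costs are quadratic or scale costs, and all data, including the variable bounds, are rational with encoding length $\mathcal L$. The number $T$ of iterations of Algorithm 1 with $\varepsilon=0$ satisfies*
$$K(0)/n\le T\le K(0)\cdot\operatorname{poly}(\mathcal L).$$

### 4.2 Reweighted Piecewise Linear Approximation

Algorithm 1 may add $n$ breakpoints per iteration and never removes one. To keep the relaxations small, we store past information in weights and build a new grid in each iteration.

Divide the domain of each variable into $2^\rho$ equal closed intervals, called *atoms*, each with a positive weight. Let $W$ be the total weight over all variables. The *grid with $M$ quantiles* is built in three steps.

- List all atoms, variable by variable and from left to right. Lay their weights end to end as half-open intervals partitioning $[0,W)$. *Mark* the atoms whose intervals contain one of $W/M,\dots,(M-1)W/M$.
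- Merge each maximal run of unmarked atoms of one variable into a *block*. There are at most $n+M-1$ blocks, each of weight at most $W/M$.
- Keep each marked atom as a cell, and split each block $J$ by the following rule.

| Costs | Splitting rule for a block $J$ |
|---|---|
| Quadratic | Cut $J$ into 4 equal pieces. |
| Scale | Cut $J$ at the points $2^{-j}$, $j\in[\rho]$, that it contains. Cut each part into 16 equal pieces. |
| General | Cut $J$ at distances $\tfrac12(3/4)^j\operatorname{length}(J)$ from either end, for $j=0,\dots,3\rho$. |

> **Algorithm 2 (rPWL).**
> 1. Set $M=1$.
> 2. Give every atom weight 1. Perform steps 3–5 a total of $7M\rho$ times.
> 3. Let $B$ be the grid with $M$ quantiles.
> 4. Solve (SP) on $B$ to obtain $y$. If $e^B(y)\le\varepsilon$, stop. Otherwise, set $p_i=e_i^B(y_i)/e^B(y)$.
> 5. For each $i$ with $y_i$ interior to a block, multiply the weights in that block by $1+p_i$.
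> 6. Double $M$. Go to 2.

After $t$ updates, the weights form a step function with at most $n+2nt$ steps. The atoms therefore need not be enumerated, and building a grid takes polynomially many arithmetic operations in $n$, $M$, and $\rho$. Theorem 2 is our main result.

**Theorem 2.** *Algorithm 2 returns an $\varepsilon$-optimal solution and an $\varepsilon$-certificate within $\max\{1,112k\rho\}$ solves of (SP). Every grid it uses satisfies*
$$|B|\le\begin{cases}4n+40k\le40K&\text{for quadratic costs},\\ 136K+16n\rho&\text{for scale costs},\\ 72K\rho&\text{for general concave costs}.\end{cases}$$

The algorithm and the benchmark use the same tolerance $\varepsilon$.

Both theorems also give a comparison with spatial branch and bound. A *secant tree* splits $[0,1]^n$ recursively, one variable at a time and at arbitrary points. It *proves $\varepsilon$-optimality* if, on the feasible points of every leaf box, $g$ plus the secants of the $f_i$ over that box is at least $F^*-\varepsilon$.

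**Corollary 2.** *If some secant tree with $N\ge1$ splits proves $\varepsilon$-optimality, then $k\le N$. Hence Algorithm 1 stops within $51(n+N)\rho$ solves, and Algorithm 2 within $112N\rho$ solves.*

### 4.3 Extension to Nonconvex Quadratic Constraints

Let $\mathcal T$ be a set of terms $\tau=\{i,j\}$, with $i=j$ allowed, and let $\phi_\tau(y)=y_iy_j$. Given $A\in\mathbb R^{m\times\mathcal T}$ with columns $A_\tau$ and any set $Z\subseteq[0,1]^n\times\mathbb R^m$, consider the system
$$(y,A\phi(y))\in Z.$$
A lower bound for a quadratically constrained program is proved by showing that such a system, with an objective cutoff, is infeasible. Here $m$ counts only the rows that contain quadratic terms.

Let $u_i,v_i$ be the distances from $y_i$ to the left and right ends of its cell in $B$. The piecewise McCormick relaxation requires $(y,Aw)\in Z$ and
$$w_\tau-\phi_\tau(y)\in\begin{cases}[\,0,\ u_iv_i\,]&i=j,\\ [\,-\min\{u_iu_j,v_iv_j\},\ \min\{u_iv_j,v_iu_j\}\,]&i\ne j.\end{cases} \tag{2}$$
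This is the relaxation studied by Kannan et al. (2022). A grid *refutes the system with margin $\varepsilon$* if $\|Aw-\zeta\|_\infty>\varepsilon$ whenever $(y,\zeta)\in Z$ and $w$ satisfies (2).

We run Algorithm 2 with $3mM$ quantiles and the general splitting rule, and change step 4 as follows. Stop if the relaxation is infeasible. Otherwise, take any feasible $(y,w)$ and set
$$c_\tau=(w_\tau-\phi_\tau(y))A_\tau,\qquad \sigma_\tau=\max_{\lambda\in\mathbb R^m}\Big\{\lambda^\top c_\tau:\sum_{\tau'}|\lambda^\top c_{\tau'}|\le1\Big\},\qquad p_i=\min\Big\{1,\frac43\sum_{\tau\ni i}\sigma_\tau\Big\}.$$
Each $\sigma_\tau$ is the value of a linear program.

**Theorem 3.** *Suppose a grid with $k\ge1$ interior breakpoints refutes the system with margin $\varepsilon$. Let $2^\rho\ge\max\{2,n,4\sum_\tau\|A_\tau\|_\infty/\varepsilon\}$. The modified algorithm finds an infeasible relaxation within $112k\rho$ solves, and each of its grids has $O((n+mk)\rho)$ pieces.*

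This is a bicriteria guarantee for strong partitioning. Any bound that some partition proves with margin $\varepsilon$ is proved by a computed partition that is $O(m\rho)$ times as large.

## 5 Lower Bounds

Proposition 2 shows that Theorem 1 is nearly tight and that aPWL lacks the size guarantee of Theorem 2.

**Proposition 2.** *(a) For $N\ge2$ and $n\le2^N$, there is an instance with $K\le2n$ and $\rho=\Theta(N\log N)$ on which Algorithm 1 takes at least $nN=\Omega(K\rho/\log\rho)$ iterations.*

*(b) For every $n$, there is an instance with quadratic costs and $K\le2n$ on which Algorithm 1 ends with $n(n+1)$ pieces.*

An *oracle algorithm* knows $f$, $\varepsilon$, and $\rho$, and may be randomized. It learns about $(Y,g)$ only by submitting grids. For each grid, it receives some optimal solution $y$ of (SP), together with $g(y)$. Algorithms 1 and 2 are of this type.

**Theorem 4.** *Consider any oracle algorithm that makes at most $q$ calls, on grids of any size.*

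*(a) Let $f_i(s)=s(1-s)$ and $n\ge2$. On some instance with $K\le2n$ and $\rho=O(\log n)$, the algorithm outputs an $\varepsilon$-certificate of size at most $n^2$ with probability at most $n^{3q-n}$.*

*(b) Let $f_i(s)=\sqrt s$ and $n=2N^2$ with $N\ge2$. On some instance with $K\le3n/2$ and $\rho=\Theta(N\log N)$, the algorithm outputs an $\varepsilon$-certificate of size at most $nN/2$ with probability at most $(q+1)2^{-N}$.*

By (a), finding a near-minimal certificate takes $\Omega(K)$ solves. By (b), with polynomially many solves, neither the term $n\rho$ nor the factor $\rho$ in the size bounds of Theorem 2 can be improved by more than $O(\log\rho)$.

## 6 Conclusion

The size of the smallest certifying relaxation controls the number of iterations of aPWL. With reweighting, it also controls the size of every subproblem, up to a constant for quadratic costs and a nearly optimal logarithmic factor in general. These results count solves and pieces. They do not bound the time spent inside a MILP, and their constants are too large to predict the single-digit iteration counts seen in practice. We have not tested Algorithm 2 computationally. It remains open whether $O(K)$ solves, without the factor $\rho$, suffice for a constant-factor certificate with quadratic costs.

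## Appendix: Proofs of Results

Section A.1 proves the basic properties. Sections A.2–A.4 analyze the algorithms, and Section A.5 proves the lower bounds.

### A.1 Basic Properties

For an interval $J$, let $e_i^J$ be $f_i$ minus its secant over $J$. This function is concave and nonnegative on $J$ and vanishes at both ends. If $s\in I=[a,b]\subseteq J$, then
$$e_i^J(s)-e_i^I(s)=\frac{(b-s)\,e_i^J(a)+(s-a)\,e_i^J(b)}{b-a}\ge0, \tag{3}$$
because the left side is affine on $I$ and agrees with the right side at $a$ and $b$. In particular, refinement never increases an error.

**Proof of Proposition 1.** Let $a$ be the breakpoint nearest to $y_i$, at distance $d\le2^{-\rho}$.

(a) If the cell has length $\ell\ge d$, then $|f_i^B(y_i)-f_i(a)|\le(d/\ell)\Lambda\ell^r\le\Lambda d^r$. Hence $e_i^B(y_i)\le2\Lambda d^r\le\delta$.

(b) The error vanishes if $y_i\in\{0,1\}$. Otherwise, $y_i$ and $a$ lie in $[\eta/2,1-\eta/2]$. Both $f_i$ and $f_i^B$ are concave and vary by at most $\Lambda$, so both are $(2\Lambda/\eta)$-Lipschitz there. Hence $e_i^B(y_i)\le4\Lambda d/\eta\le\delta$. ∎

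**Proof of Lemma 1.** Optimality of $y$ gives $e^B(y)=(F(y)-F^*)+h$, a sum of two nonnegative terms. The certificate gives $e^{B^*}(y)\le F(y)-F^*+\varepsilon$. All claims follow. ∎

### A.2 Analysis of Algorithm 1

Fix a smallest $\varepsilon$-certificate $B^*$. In iteration $t$, let $B^t$ be the grid and $y^t$ the solution, and put
$$E_{t,i}=e_i^{B^t}(y_i^t),\qquad E_t=\sum_iE_{t,i},\qquad h_t=F^*-L(B^t).$$
The sequence $h_t$ is nonnegative and nonincreasing. For $u\le t$, we have $F(y^t)-e^{B^u}(y^t)\ge F^*-h_u$ and $F(y^t)-E_t=F^*-h_t$. Therefore
$$\sum_i\big(e_i^{B^u}(y_i^t)-E_{t,i}\big)\le h_u-h_t, \tag{4}$$
and every summand is nonnegative.

Call coordinate $i$ *live* in iteration $t$ if $E_{t,i}>\delta$. By Assumption 1, $y_i^t$ is then more than $2^{-\rho}$ from both ends of its cell. A live coordinate is *crossing* if this cell has a point of $B_i^*$ in its interior. Otherwise it is *nested*, and its cell lies inside a cell of $B^*$. Let $X_t$ be the sum of $E_{t,i}$ over crossing coordinates. Coordinates that are not live contribute at most $\varepsilon/16$ to $E_t$.

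**Lemma A.1.** *We have $h_1+\varepsilon\le2^\rho\varepsilon$.*

*Proof.* Fix $i$, and let $\varphi=e_i^{[0,1]}$, $s=y_i^1$, and $d=2^{-\rho}$. If $s$ is within $d$ of $0$ or $1$, then $\varphi(s)\le\delta$. Otherwise, concavity makes one of $\varphi(s\pm d)$ at most $\varphi(s)$. By symmetry, suppose it is $\varphi(s-d)$. Assumption 1 and (3) give
$$\delta\ge e_i^{[s-d,1]}(s)=\varphi(s)-\frac{1-s}{1-s+d}\,\varphi(s-d)\ge d\,\varphi(s).$$
Thus $h_1\le E_1\le2^\rho\varepsilon/16$. The claim follows since $\rho\ge1$. ∎

**Lemma A.2.** *At most $5K\rho$ nonterminal iterations have a nested coordinate with $E_{t,i}>e_i^{B^*}(y_i^t)/4$.*

*Proof.* Assign each such iteration to one such coordinate $i$ and to the cell $J=[a,b]$ of $B_i^*$ containing $y_i^t$. Let $\varphi=e_i^J$. Consider two iterations assigned to $J$, with coordinate values $s$ in the earlier and $s'$ in the later. In the later iteration $s$ is a breakpoint, so $s\ne s'$.

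Suppose $s<s'$. The later cell lies in $[s,b]$, so (3) gives
$$\frac{\varphi(s')}4<e_i^{[s,b]}(s')=\varphi(s')-\frac{b-s'}{b-s}\,\varphi(s).$$
Concavity gives $\varphi(s)\ge\varphi(s')(s-a)/(s'-a)$. As $\varphi(s')>0$, it follows that
$$\frac{s-a}{b-s}<\frac34\cdot\frac{s'-a}{b-s'}.$$
The case $s'<s$ is symmetric. The ratios $(s-a)/(b-s)$ of the iterations assigned to $J$ therefore differ pairwise by factors greater than $4/3$. By liveness, they all lie in $(2^{-\rho},2^\rho)$. Since $(4/3)^5>4$, there are at most $5\rho$ of them. Summing over the $K$ cells proves the lemma. ∎

**Lemma A.3.** *At most $46k\rho$ nonterminal iterations satisfy $X_t\ge(h_t+\varepsilon)/5$.*

*Proof.* Call these iterations *heavy*.

*Phases.* A phase that starts in iteration $u$ has level $G=h_u+\varepsilon$. It consists of all $t\ge u$ with $h_t+\varepsilon\ge2G/3$, and the next phase starts immediately afterward. By Lemma A.1, all levels lie in $[\varepsilon,2^\rho\varepsilon]$. Hence there are at most $2\rho$ phases.

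*Drops.* For each of the $k$ interior breakpoints $z$ of $B^*$, follow the current cell $[a,b]$ of its variable with $a\le z<b$. Let $\ell$ be the power of two with $\ell/2<b-a\le\ell$. Call $z$ *active* while $\ell>2^{-\rho}$. An active $z$ *drops* when its $\ell$ decreases. There are at most $k\rho$ drops in the whole run.

*Potential.* Fix a phase with start $u$ and level $G$. For an active $z\in B_i^*$, write $\varphi=e_i^{B^u}$ and define
$$\alpha_z=\frac{\ell\,\varphi(a)}{b-a},\qquad\beta_z=\frac{\ell\,\varphi(b)}{b-a}.$$
The potential of the phase is
$$\Psi=\sum_{z\text{ active}}\big(\min\{\alpha_z/G,1\}+\min\{\beta_z/G,1\}\big)\in[0,2k].$$

Suppose an iteration $t$ of the phase splits the cell of an active $z$ at $s=y_i^t$, and $z$ does not drop. By symmetry, let the new cell be $[s,b]$, so that $\ell/2<b-s\le\ell$. By (4) and (3),
$$\frac G3\ \ge\ \varphi(s)-E_{t,i}\ \ge\ \frac{b-s}{b-a}\,\varphi(a)=\frac{b-s}{\ell}\,\alpha_z.$$
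Thus $\alpha_z\le2G/3$ before the split. After it, the new value is
$$\frac{\ell\,\varphi(s)}{b-s}\ge\alpha_z+E_{t,i},$$
and $\beta_z$ has not decreased. Consequently, the contribution of $z$ to $\Psi$ can decrease only at a drop, and then by at most 2.

*Count.* Consider a heavy iteration with no drop. For each crossing coordinate $i$, choose a point $z\in B_i^*$ interior to the cell of $y_i^t$. These points are active and belong to different variables. For each, one of $\alpha_z,\beta_z$ starts at or below $2G/3$ and grows by at least $E_{t,i}$. If one of these values reaches $G$, then $\Psi$ grows by at least $1/3$. Otherwise, $\Psi$ grows by at least $X_t/G\ge2/15$.

Over all phases, these gains total at most $2k\cdot2\rho+2\cdot k\rho=6k\rho$. There are therefore at most $45k\rho$ heavy iterations without a drop, and at most $k\rho$ with one. ∎

**Proof of Theorem 1.** Take a nonterminal iteration not counted by Lemma A.2. Its nested coordinates contribute at most $e^{B^*}(y^t)/4<E_t/2$, by Lemma 1. Since $E_t\ge\max\{h_t,\varepsilon\}$,
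$$X_t\ge E_t-\frac{E_t}2-\frac\varepsilon{16}\ge\frac7{16}E_t\ge\frac{h_t+\varepsilon}5.$$
The iteration is thus counted by Lemma A.3. As $k<K$, the number of iterations is at most $5K\rho+46k\rho+1\le51K\rho$.

For the second statement, suppose $h_t>2\varepsilon$. The iteration is nonterminal, and its nested coordinates contribute at most $e^{B^*}(y^t)$. By (1),
$$X_t\ge h_t-\frac{17}{16}\varepsilon\ge\frac{h_t+\varepsilon}5.$$
Lemma A.3 and the monotonicity of $h_t$ complete the proof. ∎

**Proof of Corollary 1.** The final grid is a $0$-certificate with at most $nT$ pieces, which gives the lower bound.

Scale each variable to $[0,1]$. Extreme points of rational polytopes have polynomial encoding length (Schrijver 1986, Ch. 10). Hence distinct numbers among $0$, $1$, and the coordinates of points of $Y$ differ by at least some $\eta=2^{-\operatorname{poly}(\mathcal L)}$. For three such numbers $a<s<b$, the error $e_i^{[a,b]}(s)$ is a sum of nonnegative contributions:

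- A term $-qs^2$ contributes at least $q\eta^2$.
- A term $qs^r$ with $r<1$ contributes at least $qr(1-r)\eta^2/2$.
- A fixed charge $w$ contributes either zero or at least $w\eta$.
- Affine terms contribute zero.

Every positive $E_t$ therefore exceeds some $\varepsilon_0=2^{-\operatorname{poly}(\mathcal L)}$, so the runs with tolerances $0$ and $\varepsilon_0$ coincide. For $\varepsilon_0$, Proposition 1(b) gives $\rho=\operatorname{poly}(\mathcal L)$. Apply Theorem 1 and $K(\varepsilon_0)\le K(0)$. ∎

### A.3 Analysis of Algorithm 2

Fix a grid $B^*$ with $k$ interior breakpoints. In a given iteration, let $H$ be the set of coordinates $i$ such that $y_i$ and some point of $B_i^*$ are interior to the same block.

**Lemma A.4.** *Run Algorithm 2 with $\mu M$ quantiles, for an integer $\mu\ge1$, and with any version of step 4. Suppose that in every nonterminal iteration*
$$p\in[0,1]^n,\qquad\sum_ip_i\le\mu,\qquad\sum_{i\in H}p_i\ge\frac7{16}.$$
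*Then the algorithm stops within $\max\{1,112k\rho\}$ iterations, and $M\le\max\{1,8k\}$ throughout.*

*Proof.* If $k=0$, then $H$ is empty, so the first iteration is terminal. Otherwise, consider the first round with $M\ge4k$, for which $M<8k$. Suppose this round performs $T$ updates.

The initial total weight is $n2^\rho\le2^{2\rho}$. Each block weighs at most $W/(\mu M)$, so each update multiplies $W$ by at most $1+1/M$.

For each interior breakpoint of $B^*$, fix an atom containing it. Let $\Pi$ be the product of these $k$ weights. A breakpoint interior to a block has its atom in that block. Since $1+p\ge2^p$ on $[0,1]$, each update multiplies $\Pi$ by at least $\prod_{i\in H}(1+p_i)\ge2^{7/16}$. Hence
$$2^{7T/16}\le\Pi\le W^k\le\big(2^{2\rho}\exp(T/M)\big)^k.$$
Taking base-two logarithms and using $k\le M/4$ gives $1.75\,T/M\le2\rho+1.45\,T/M$. Thus $T<7M\rho$, and the algorithm stops in this round at the latest. All rounds together take at most $14M\rho\le112k\rho$ iterations. ∎

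**Lemma A.5.** *Under each splitting rule, every piece $I$ of a block $J$ either has length at most $2^{-\rho}$ or satisfies $e_i^I\le e_i^J/4$ on $I$.*

*Proof.* First suppose an interval is cut into $r$ equal pieces. Let a point have distances $u,v$ to the ends of the interval and $u',v'$ to the ends of its piece. The function $uv/(u+v)$ is nondecreasing in each argument, so
$$u'v'\le uv/r. \tag{5}$$

*Quadratic costs.* The error is a fixed multiple of $uv$. Apply (5) with $r=4$.

*Scale costs.* A part inside $[0,2^{-\rho}]$ has only short pieces. Any other part $J'$ lies in an interval $[s,2s]$ with $s>0$. On it, $\kappa\le-f_i''\le4\kappa$ for some $\kappa\ge0$. Applying (5) to $J'$ with $r=16$ gives
$$e_i^I\le2\kappa u'v'\le\frac{\kappa uv}8\le\frac{e_i^{J'}}4\le\frac{e_i^J}4.$$

*General costs.* The two outermost pieces have length at most $(3/4)^{3\rho}\le2^{-\rho}$. Any other piece $I=[a',b']$ has length at most one third of its distance to either end of $J=[a,b]$. For $s\in I$, concavity gives
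$$e_i^J(a')\ge\frac{a'-a}{s-a}\,e_i^J(s)\ge\frac34e_i^J(s),$$
and likewise at $b'$. Now apply (3). ∎

**Proof of Theorem 2.** Let $B^*$ be a smallest $\varepsilon$-certificate, and consider a nonterminal iteration. Take $i\notin H$. If $y_i$ is within $2^{-\rho}$ of a breakpoint of $B$, then $e_i^B(y_i)\le\delta$. Otherwise, $y_i$ is interior to a block and lies in a piece longer than $2^{-\rho}$. Since $i\notin H$, the block lies in a cell of $B^*$. Lemma A.5 and (3) then give $e_i^B(y_i)\le e_i^{B^*}(y_i)/4$. By Lemma 1,
$$\sum_{i\notin H}e_i^B(y_i)\le\frac\varepsilon{16}+\frac{e^{B^*}(y)}4\le\frac9{16}e^B(y).$$
Hence $\sum_{i\in H}p_i\ge7/16$, and Lemma A.4 applies with $\mu=1$. Lemma 1 gives correctness at termination.

Since $M-1\le8k$, every grid has at most $8k$ marked atoms and $n+8k$ blocks. Under the three rules, its size is respectively at most
$$4(n+8k)+8k,\qquad16(n+8k+n\rho)+8k,\qquad(6\rho+2)(n+8k)+8k.$$
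These imply the stated bounds. ∎

**Proof of Corollary 2.** Let $B$ consist of the domain endpoints and all split points of the tree. Each $y\in Y$ lies in a leaf box whose sides have endpoints in $B$. By (3), $f_i^B$ dominates the secant over that box. Thus $B$ is an $\varepsilon$-certificate with at most $N$ interior breakpoints. Apply Theorems 1 and 2. ∎

### A.4 Nonconvex Quadratic Constraints

**Proof of Theorem 3.** Let $B^*$ be the refuting grid. We verify the hypotheses of Lemma A.4 with $\mu=3m$.

*Upper bound on $\sum_ip_i$.* Auerbach's lemma (Wojtaszczyk 1991, §II.E) states that every finite-dimensional normed space has a basis of unit vectors in which each vector of the unit ball has all coefficients in $[-1,1]$. Apply it to the space $\{(\lambda^\top c_\tau)_\tau:\lambda\in\mathbb R^m\}$ with the $\ell_1$ norm. We obtain a basis $b^1,\dots,b^r$ with $r\le m$, and $\sigma_\tau\le\sum_j|b^j_\tau|$. Hence $\sum_\tau\sigma_\tau\le m$. Each term has at most two variables, so $\sum_ip_i\le8m/3\le3m$.

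*Lower bound on $\sum_{i\in H}p_i$.* Put $d_\tau=w_\tau-\phi_\tau(y)$, and let $C$ be the set of terms with a variable in $H$. Call a term outside $C$ *small* if one of its variables is within $2^{-\rho}$ of a breakpoint of $B$. Then $|d_\tau|\le2^{-\rho}$ by (2). Call the other terms outside $C$ *regular*.

We claim that for a regular term and any $\theta\in[0,4]$, the displacement $\theta d_\tau$ satisfies (2) for $B^*$. The variables of the term lie in blocks contained in cells of $B^*$. The intervals in (2) grow with the cells, so it suffices to check the claim with the blocks as cells. For a square, this is Lemma A.5 applied to $-s^2$. For a product, let $D_i,D_j$ be the distances from $y_i,y_j$ to the nearer ends of their blocks. The interval for the blocks contains $[-D_iD_j,D_iD_j]$. The cells of $B$ have lengths at most $D_i/3$ and $D_j/3$, so $|d_\tau|\le D_iD_j/9$. This proves the claim.

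Suppose that $\sum_\tau c_\tau=\sum_{\tau\notin C}\theta_\tau c_\tau$ with all $\theta_\tau\in[0,4]$. Define $w^*_\tau=\phi_\tau(y)+\theta_\tau d_\tau$ for regular terms and $w^*_\tau=\phi_\tau(y)$ otherwise. Then $w^*$ satisfies (2) for $B^*$, and
$$\|Aw-Aw^*\|_\infty=\Big\|\sum_{\tau\text{ small}}\theta_\tau c_\tau\Big\|_\infty\le4\cdot2^{-\rho}\sum_\tau\|A_\tau\|_\infty\le\varepsilon.$$
Since $(y,Aw)\in Z$, this contradicts the margin.

Thus $\sum_\tau c_\tau$ lies outside the compact convex set $\sum_{\tau\notin C}[0,4]\,c_\tau$. Strict separation gives $\lambda$ with
$$\sum_\tau\lambda^\top c_\tau>4\sum_{\tau\notin C}(\lambda^\top c_\tau)^+.$$
Let $P=\sum_\tau(\lambda^\top c_\tau)^+$. The left side is positive and at most $P$. Hence $\sum_\tau|\lambda^\top c_\tau|<2P$ and $\sum_{\tau\in C}(\lambda^\top c_\tau)^+>3P/4$. Using $\lambda/(2P)$ in the definition of $\sigma_\tau$ gives $\sum_{\tau\in C}\sigma_\tau\ge3/8$. Therefore $\sum_{i\in H}p_i\ge1/2$.

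Lemma A.4 now bounds the number of solves. Each grid has at most $24mk$ marked atoms and $n+24mk$ blocks, and each block has $6\rho+2$ pieces. ∎

### A.5 Lower Bounds

Let $\mathbf 1_S$ be the indicator vector of $S\subseteq[n]$, and let $\mathbf 1_i=\mathbf 1_{\{i\}}$. In each construction, $\rho$ is the smallest value allowed by Proposition 1(a) for the natural constants of the costs.

**Proof of Proposition 2.** (a) Let $s_j=(4N)^{-j}$ for $j=0,\dots,N$, let $f_i(s)=\min\{s/s_N,1\}$, and let $\varepsilon=1/2$. Define
$$Y=\{0\}\cup\{s_j\mathbf 1_i:i\in[n],\,j\in[N]\},\qquad g(0)=0,\qquad g(s_j\mathbf 1_i)=\frac j{2N}-1.$$
The grid with $B_i=\{0,s_N,1\}$ has no error, so $K\le2n$.

Suppose $B_i=\{0,s_{j-1},\dots,s_0\}$ with $j\le N$. The relaxed value of $s_l\mathbf 1_i$ is positive for $l<j$. For $l=j$, it equals $-1+(2j+1)/(4N)<0$. For $l>j$, it exceeds $-1+(2j+2)/(4N)$. Thus $s_j\mathbf 1_i$ is the unique best point on axis $i$, and its error is $1-1/(4N)>\varepsilon$. By induction, the algorithm visits all $nN$ nonzero points before stopping.

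(b) Let $f_i(s)=s(1-s)$, $g=-\sum_if_i$, and $\varepsilon=1/16$. Let $Y=\{v^1,\dots,v^n\}$, where $v^t_t=1/2$ and $v^t_i=t/(8n^2)$ for $i\ne t$. The grid with $B_i=\{0,1/2,1\}$ has error at most $1/16$ on $Y$, so $K\le2n$.

Since $F\equiv0$, (SP) selects a point of largest error. A visited point has error zero. An unvisited point $v^t$ has error at least $\frac38\cdot\frac12>\varepsilon$ in coordinate $t$. Hence all points are visited, and each variable receives $n$ interior breakpoints. ∎

**Proof of Theorem 4.** In each part, we bound the success probability of a deterministic algorithm on a random instance. Averaging gives the statement for randomized algorithms.

(a) Let $D=n^2+1$ and $\varepsilon=1/(5D^2)$. Draw $z$ uniformly from $\{1/D,\dots,n^2/D\}^n$. Set $Y=\{z_i\mathbf 1_i:i\in[n]\}$ and $g=-\sum_if_i$, so that $F\equiv0$. The grid with $B_i=\{0,z_i,1\}$ shows that $K\le2n$.

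In an $\varepsilon$-certificate, the cell $[a,b]$ of $z_i$ satisfies $(z_i-a)(b-z_i)\le\varepsilon$. Some interior breakpoint is then at distance less than $1/(2D)$ from $z_i$, and each breakpoint serves at most one possible value of $z_i$. By the arithmetic-geometric mean inequality, a grid of size at most $n^2$ is a certificate for at most $n^n$ vectors $z$.

Each call has at most $n^3$ possible answers, so the algorithm has at most $n^{3q}$ possible outputs. It succeeds on at most $n^{3q+n}$ of the $n^{2n}$ instances.

(b) Let $s_j=(3n)^{-4j}$ for $j\in[N]$, and let $\varepsilon=\sqrt{s_N}/2$. Define
$$Y^\circ=\{0\}\cup\{s_j\mathbf 1_S:j\in[N],\ |S|=n/2\},\qquad g(0)=0,\qquad g(s_j\mathbf 1_S)=-\sqrt{s_j}.$$
Draw a uniformly random set $U\subseteq[n]$ of size $N$. Obtain $Y_U$ from $Y^\circ$ by deleting the points $s_j\mathbf 1_S$ with $S\cap U=\emptyset$. Each fixed point is deleted with probability at most $2^{-N}$. Both instances have $F^*=0$. Placing $s_1,\dots,s_N$ in the coordinates of $U$ gives a $0$-certificate for $Y_U$. Hence $K\le n+N^2=3n/2$.

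We next show that every $\varepsilon$-certificate $B$ for $Y^\circ$ has more than $nN/2$ pieces. For each $j$, more than $n/2$ coordinates satisfy $f_i^B(s_j)\ge\sqrt{s_j}/n$. Otherwise, some point would have relaxed value below $-\sqrt{s_j}/2\le-\varepsilon$. Each such coordinate has a breakpoint in the window $\big(s_j/(3n)^2,\ (3n)^2s_j\big)$. If it did not, the cell $[a,b]$ of $s_j$ would give
$$f_i^B(s_j)=\sqrt a+\frac{s_j-a}{\sqrt a+\sqrt b}\le\frac{2\sqrt{s_j}}{3n}.$$
The $N$ windows are disjoint subsets of $(0,1)$, which proves the bound.

Finally, fix an oracle for $Y^\circ$. Let the oracle for $Y_U$ give the same answer whenever that answer lies in $Y_U$, where it is still optimal. Run the algorithm on $Y^\circ$. It receives at most $q$ points and outputs a grid $B$. If $|B|\le nN/2$, fix one further point of $Y^\circ$ whose relaxed value on $B$ is below $-\varepsilon$.

With probability at least $1-(q+1)2^{-N}$, all of these points belong to $Y_U$. The run on $Y_U$ then has the same output, which is either larger than $nN/2$ or not an $\varepsilon$-certificate. ∎
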